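# The cost of a partially known error in deconvolving compactly supported densities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In density deconvolution, the density $f$ of $X_1,\dots,X_n$ has to be recovered from the contaminated sample $Y_j=X_j+\varepsilon_j$. The errors $\varepsilon_j$ have the density $g$, and all the $X_j$ and $\varepsilon_j$ are independent. If $g$ is known, the attainable accuracy depends on the decay of its characteristic function $g^{ft}$. Polynomial decay (ordinary smooth errors) permits polynomial rates of convergence, whereas exponential decay leads to logarithmic rates; see Carroll & Hall (1988), Stefanski & Carroll (1990) and Fan (1991).

Full knowledge of $g$ is rarely available, and misspecification can be very harmful (Meister (2004)). Neumann (1997) and Johannes (2009) estimate $g^{ft}$ from a second sample. Meister (2007) needs no such sample when $f$ is compactly supported: it suffices to know $g^{ft}$ on an interval $[-\nu,\nu]$. For Sobolev smoothness $\beta$, his estimator has a mean integrated squared error (MISE) of order

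$$\rho_n:=(\ln\ln n/\ln n)^{2\beta},$$

and he proves a matching lower bound. Gassiat, Le Corff & Lehéricy (2022) and Capitao-Miniconi, Gassiat & Lehéricy (2024) obtain the same minimax rate for compactly supported signals with unknown noise, in multivariate and repeated measurement models.

These lower bounds are worst-case statements over classes which contain extremely smooth errors. Meister's proof uses a single, fully known error density with compactly supported $g^{ft}$. So they do not tell us what is lost by ignorance. The present note asks: *for a given error density, what does it cost to know $g^{ft}$ on $[-\nu,\nu]$ only?*

First we show that ignorance alone forces the rate $\rho_n$ for a class of heavy-tailed errors, described by condition (6) below. This remains true if both $g$ and $g^{ft}$ are known on the whole line up to a relative error $\eta$. For ordinary smooth $g$ in this class, the minimax risk is of order $\eta^2\rho_n$ as long as that term exceeds the classical polynomial rate.

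Then we study all unimodal $g$. Here the answer is decided by Krein's logarithmic integral of $g$. If it diverges, nothing is lost. If it converges, no polynomial rate is attainable, however rough $g$ may be. In the convergent case, $\rho_n$ is the exact rate when the tails of $\ln g$ satisfy a doubling condition, and the risk is never $o(\rho_n)$ when $g$ is symmetric. For asymmetric unimodal densities the rate can be faster than every power of $1/\ln n$. We determine how much faster, in the scale of fractional iterates of the logarithm: the boundary is the *half-iterate*. Finally, an example shows that unimodality cannot simply be dropped.

The continuation of a characteristic function from an interval is the extension problem of Krein (1940), and the logarithmic integral is classical in related questions; see Krein (1945) and Koosis (1988). Our statement on the divergent case is a consequence of a theorem of Beurling and belongs to that theory. The contribution of this note lies in the risk bounds. They do not follow from non-uniqueness of the continuation, because $f$ always remains identifiable. Indeed, our last example has many continuations and nearly the error-free rate.

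## 2. Methodology

We write $f^{ft}(t)=\int e^{itx}f(x)dx$. The $L_2(\mathbb R)$-norm is $\|\cdot\|$, other $L_p$-norms are $\|\cdot\|_p$, and $\chi_I$ is the indicator of $I$. The target class is that of Meister (2007) with fixed support,

$$\mathcal F:=\Big\{f\text{ density}:\ \int_{-S}^Sf(x)dx=1,\ \int|f^{ft}(t)|^2(1+t^2)^\beta dt\le C\Big\}.\tag{1}$$

Throughout, $S,\beta,\nu>0$ are arbitrary and fixed, and $C\ge C_0(S,\beta)$, the constant of Lemma 2. For a density $g$ and $\eta\in[0,1]$ we put

$$\mathcal G_\nu(g):=\{\tilde g\text{ density}:\ \tilde g^{ft}=g^{ft}\text{ on }[-\nu,\nu]\},\tag{2}$$

$$\mathcal G_{\nu,\eta}(g):=\{\tilde g\in\mathcal G_\nu(g):\ |\tilde g-g|\le\eta g\text{ a.e.},\ \ |\tilde g^{ft}-g^{ft}|\le\eta|g^{ft}|\text{ on }\mathbb R\}.\tag{3}$$

The minimax risk for a class $\mathcal G$ of error densities is

$$R_n(\mathcal G):=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{\tilde g\in\mathcal G}E_{f,\tilde g}\|\hat f-f\|^2 .$$

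Thus $R_n(\{g\})$ refers to a known error, and $R_n(\mathcal G_\nu(g))$ to a statistician who is given only the restriction of $g^{ft}$ to $[-\nu,\nu]$. Meister (2007, Theorem 1(a)), applied on a subinterval where $|g^{ft}|\ge1/2$, gives

$$R_n(\mathcal G_\nu(g))=O(\rho_n)\qquad\text{for every density }g.\tag{4}$$

Now we list the conditions on $g$ which will be used. None of them is imposed on the competitors $\tilde g$. Ordinary smoothness means that

$$|g^{ft}(t)|\ge c\,(1+|t|)^{-\alpha}\qquad\text{for all }t,\text{ with some }c,\alpha>0.\tag{5}$$

In that case we put $r_n:=n^{-2\beta/(2\alpha+2\beta+1)}$. The heavy-tail condition requires a constant $K$ and a non-decreasing function $Q\ge0$ with

$$\int_1^\infty\frac{Q(s)}{s^2}ds<\infty,\qquad\int g(x-y)e^{-Q(|y|)}dy\le Kg(x)\quad\text{a.e.}\tag{6}$$

A density is unimodal if it is non-decreasing to the left of some point and non-increasing to the right of it. It may be unbounded or discontinuous. Krein's integral is

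$$J(g):=\int\frac{\max\{0,-\ln g(x)\}}{1+x^2}dx\ \in[0,\infty],\tag{7}$$

and the doubling condition is

$$g(2x)\ge g(x)^D\qquad\text{for some }D\ge1\text{ and all large }|x|.\tag{8}$$

Under (5), we construct an estimator for the class (3). Let

$$\hat\Psi_n(t)=\frac{\chi_{[-\omega_n,\omega_n]}(t)}{n\,g^{ft}(t)}\sum_{j=1}^ne^{itY_j},\qquad\omega_n=n^{1/(2\alpha+2\beta+1)}.$$

This statistic is unbiased for $f^{ft}$ on $[-\nu,\nu]$, and its relative bias is at most $\eta$ on the rest of $[-\omega_n,\omega_n]$. We give a large weight to the unbiased part and discard a band of intermediate frequencies. With $m=\lfloor\ln n/(4(2\beta+1)\ln\ln n)\rfloor$, define the seminorm $N_n$ by

$$N_n(\Psi)^2=m^{4m}\int_{-\nu}^\nu|\Psi(t)|^2dt+\int_{|t|>m/(4eS)}|\Psi(t)|^2dt.\tag{9}$$

Our estimator is

$$\hat f_n=\arg\min\big\{N_n(v^{ft}-\hat\Psi_n):\ v\in L_2([-S,S])\text{ real-valued}\big\}.\tag{10}$$

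It is well defined for large $n$, it is linear in $\hat\Psi_n$, and it does not require $\eta$.

We also need a scale of rates between the logarithmic and the polynomial ones. It is given by fractional iteration; see e.g. Szekeres (1962). Define the increasing bijection $A$ of $[0,\infty)$ by $A(x)=x$ on $[0,1]$ and $A(e^x)=A(x)+1$. For large $x$, put

$$\ln_\theta x:=A^{-1}(A(x)-\theta),\qquad\theta\in[0,1].\tag{11}$$

Then $\ln_0x=x$, $\ln_1x=\ln x$ and $\ln_{1/2}(\ln_{1/2}x)=\ln x$.

Let $p\ge1$. The function $A$ is Lipschitz continuous, and $\ln\ln\ln x^p-\ln\ln\ln x\to0$, so $A(x^p)-A(x)\to0$. Hence $A\big((\ln_{\theta'}x^p)^{2p}\big)=A(x)-\theta'+o(1)$, which gives

$$(\ln_{\theta'}x^p)^p=o(\ln_\theta x)\qquad\text{as }x\to\infty,\text{ whenever }\theta<\theta'.\tag{12}$$

In particular, for $0<\theta<1$, the sequence $\ln_\theta n$ grows faster than every power of $\ln n$ and more slowly than every positive power of $n$.

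## 3. Asymptotic properties

The first theorem separates the effect of ignorance from that of smoothness.

**Theorem 1** *There are $c,K,n_0>0$, which may depend on $g$ but not on $\eta$, so that the following statements hold for all $n\ge n_0$ and $\eta\in[0,1]$.*

*(a) If $g$ satisfies (5), then the MISE of estimator (10) is at most $K(\eta^2\rho_n+r_n)$, uniformly in $f\in\mathcal F$ and $\tilde g\in\mathcal G_{\nu,\eta}(g)$.*

*(b) If $g$ satisfies (6), then $R_n(\mathcal G_{\nu,\eta}(g))\ge c\,\eta^2\rho_n$.*

Under both conditions, the risk is of exact order $\eta^2\rho_n$ whenever $\eta^2\rho_n\ge r_n$. For $\eta\le1/2$, every member of (3) satisfies (5) with the same $\alpha$, and would permit the rate $r_n$ if it were known. So the logarithmic rate is caused entirely by not knowing which member is present. A fixed relative accuracy $\eta>0$ on the whole line improves only the constant in (4).

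Next we turn to unimodal densities.

**Theorem 2** *Let $g$ be unimodal, and write $R_n=R_n(\mathcal G_\nu(g))$.*

*(a) If $J(g)=\infty$, then $\mathcal G_\nu(g)=\{g\}$. Hence $R_n=R_n(\{g\})$ for all $n$.*

*(b) If $J(g)<\infty$ and (8) holds, then $R_n\asymp\rho_n$.*

*(c) If $J(g)<\infty$ and $g$ is symmetric, then $0<\limsup_{n\to\infty}R_n/\rho_n<\infty$.*

*(d) If $J(g)<\infty$, then $\limsup_{n\to\infty}R_n\cdot\ln_\theta n=\infty$ for every $\theta\in[0,1/2)$.*

Combining Theorem 2 with Theorem 1(a) for $\eta=0$, we obtain a complete criterion: *for a unimodal, ordinary smooth error, a polynomial rate is attainable if and only if $J(g)=\infty$.* The criterion does not involve $\nu$. If such an error is also symmetric, then $R_n=o(\rho_n)$ already implies $R_n=O(r_n)$.

One might suspect that the constant $1/2$ in (d), and the passage to a subsequence in (c), are artefacts of the proof. The next theorem shows that they are not.

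**Theorem 3** *There are densities $g_a,g_b,g_c$, not depending on $\nu,S,C,\beta$, each with a finite Krein integral and an infinite class $\mathcal G_\nu(\cdot)$, so that*

*(a) $g_a$ is unimodal, and $R_n(\mathcal G_\nu(g_a))\cdot\ln_\theta n\to0$ for every $\theta\in(1/2,1]$;*

*(b) $g_b$ is symmetric and unimodal, and there is $p>0$ with $R_n(\mathcal G_\nu(g_b))\le n^{-p}$ for infinitely many $n$;*

*(c) $g_c$ is not unimodal, and $R_n(\mathcal G_\nu(g_c))=O\big(n^{-2\beta/(2\beta+1)}(\ln n)^4\big)$.*

To summarise, consider the infimum of those $\theta$ for which some $g$ with $J(g)<\infty$ admits a negative power of $\ln_\theta n$ as a rate. It equals $1$ for symmetric unimodal densities, $1/2$ for unimodal densities, and $0$ for arbitrary densities.

The value $1/2$ has a simple explanation. A very deep downward jump in a tail of $g$ is shared, approximately, by all members of $\mathcal G_\nu(g)$. The observations near that jump then reveal $f$ at a high resolution. However, exponentially many observations are needed before the next jump in the same tail is seen. An asymmetric density can let its two tails take turns, which splits each exponential step into two halves.

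The positive statements in Theorem 2(a) and Theorem 3 use exact knowledge of $g^{ft}$ on $[-\nu,\nu]$, as in Meister's model. We make no claim about their stability under perturbations of that restriction.

## 4. Examples

*Linnik errors.* Let $g^{ft}(t)=1/(1+|t|^\alpha)$ with $0<\alpha\le2$. These densities are symmetric and unimodal, and they satisfy (5). For $\alpha=2$ we have the Laplace density. Here $J(g)=\infty$, and the rate $n^{-2\beta/(2\beta+5)}$ survives.

For $\alpha<2$, one has $g(x)\asymp|x|^{-1-\alpha}$ at infinity (Kotz, Ostrovskii & Hayfavi (1995)). Splitting the integral in (6) at $|y|=|x|/2$ verifies that condition with $Q(s)=(1+\alpha)\ln(1+s)$. So the rate is exactly $\rho_n$, for every $\nu$. These errors are rougher than Laplace errors and give a faster rate $r_n$ when they are known. Under partial knowledge they give the worst possible rate.

*Exponential power errors.* Let $g(x)\propto\exp(-|x|^p)$ with $0<p<2$. Then $g^{ft}$ is a multiple of a symmetric stable density, so (5) holds with $\alpha=1+p$. For $p\ge1$ nothing is lost. For $p<1$, condition (6) holds with $Q(s)=2s^p$, and the rate is $\rho_n$.

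*The borderline.* Let $g(x)\propto\exp\big(-|x|/(\ln(e^p+|x|))^p\big)$ with $p>0$. None of these densities has an analytic characteristic function. By Theorem 2(a) and (b), nothing is lost for $p\le1$, and the rate is $\rho_n$ for $p>1$.

*One-sided errors.* Exponential, Pareto and lognormal densities have $J(g)=\infty$. Nothing is lost for them, even when the remaining tail is heavy.

## 5. Lemmas and Proofs

The letters $c,K$ denote positive constants which may change from line to line. We write $\operatorname{sinc}x=(\sin x)/x$, and $\delta_y$ is the unit mass at $y$.

Our lower bounds use the two-point method in the following form. If $f_1,f_2\in\mathcal F$ and $g_1,g_2\in\mathcal G$, then

$$\|f_2*g_1-f_1*g_2\|_1\le1/n\quad\Longrightarrow\quad R_n(\mathcal G)\ge\|f_1-f_2\|^2/8.\tag{13}$$

Indeed, the two joint densities of the sample have total variation distance at most $1/2$. The average of the two risks is at least $\|f_1-f_2\|^2/4$ times the integral of the minimum of these densities.

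The idea of compensating a perturbation of $f$ by a perturbation of $g$ appears in Neumann (1997). Here we must do so without changing $g^{ft}$ on $[-\nu,\nu]$ and without destroying positivity. The tool is a quantitative form of the classical product construction of Ingham (1934).

**Lemma 1** *Let $Q:[0,\infty)\to[0,\infty)$ be non-decreasing, $r\ge1$, $I=\int_r^\infty Q(s)s^{-2}ds<\infty$ and $B=\nu+16+22I$. There is a continuous real function $k$ with $k(0)>0$ and the following properties.*

*(i) $0\le k^{ft}\le1$, with $k^{ft}=1$ on $[-\nu,\nu]$ and $k^{ft}=0$ outside $[-B,B]$.*

*(ii) $|k(x)|\le B(1+x^2)^{-1}\min\{1,e^{Q(r)-Q(|x|)}\}$.*

*(iii) If $h$ is supported on $[-1,1]$, $\|h\|_1\le1$, and $\int x^jh(x)dx=0$ for $0\le j<m$, then $\|h*k\|_p\le\pi B(eB/m)^m$ for $p=1$ and $p=\infty$.*

**Proof of Lemma 1:** Put $s_j=2^jr$ and $N_j=\lceil Q(2s_j)\rceil$ for $j\ge0$. Let $Z$ be a sum of independent uniform variables, two on $[-1,1]$ and $N_j$ on $[-e/s_j,e/s_j]$ for each $j$. Since $Q(2s_j)/s_j\le4\int_{2s_j}^{4s_j}Q(s)s^{-2}ds$, we have

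$$|Z|\le2+e(2+4I)\le\sigma:=8+11I.$$

The characteristic function of $Z$ is $\psi(x)=\operatorname{sinc}^2(x)\prod_j\operatorname{sinc}^{N_j}(ex/s_j)$. Define

$$k(x)=\psi(x)\,\frac{\sin((\nu+\sigma)x)}{\pi x}.$$

Then $k^{ft}(t)=P(|t+Z|\le\nu+\sigma)$, which proves (i). For $s_j\le|x|\le2s_j$, the $j$th factor of the product has modulus at most $e^{-N_j}\le e^{-Q(|x|)}$. Together with $\operatorname{sinc}^2x\le2/(1+x^2)$, this proves (ii).

Taylor's formula with integral remainder gives $\|h*k\|_p\le\|k^{(m)}\|_p/m!$. By (i) and Bernstein's inequality, $\|k^{(m)}\|_p\le B^m\|k\|_p$. By (ii), $\|k\|_p\le\pi B$. As $m!\ge(m/e)^m$, (iii) follows. ■

As in Meister (2007), we perturb by a function with many vanishing moments. We obtain it by duality.

**Lemma 2** *There is $C_0=C_0(S,\beta)$ with the following property. Let $C\ge C_0$, fix $0<d\le\min\{S,1\}/2$, and let $u$ be the uniform density on $[-d,d]$. For every large $m$ there are a density $\varphi_m\in\mathcal F$ supported on $[-S/2,S/2]$ and a real function $h=h_m$ with*

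$$|h|\le u,\qquad\int x^jh(x)dx=0\quad(0\le j<m),\qquad\|\varphi_m*h\|\ge c\,m^{-\beta},$$

*where $c>0$ does not depend on $m$.*

Note that $\varphi_m*q\in\mathcal F$ for every probability measure $q$ on $[-d,d]$.

**Proof of Lemma 2:** Let $\omega=2\pi m/d$, so that $[-d,d]$ consists of $2m$ periods of $\cos\omega x$. A real polynomial $P$ of degree less than $m$ keeps its sign on at least $m$ of these periods. On each of those, the integral of $|\cos\omega x-P(x)|$ is at least $2/\omega$. So the distance from $\cos\omega x$ to these polynomials in $L_1(u(x)dx)$ is at least $1/(2\pi)$.

By the Hahn–Banach theorem there is $h$ with $|h|\le u$, with the required vanishing moments, and with $\int h(x)\cos\omega x\,dx\ge1/(2\pi)$. Since $|(h^{ft})'|\le1$, we have $|h^{ft}(t)|\ge1/(4\pi)$ for $|t-\omega|\le1/(4\pi)$.

Fix an infinitely differentiable density $\varphi$ supported on $[-S/2,S/2]$, and put

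$$\varphi_m(x)=z_m^{-1}\varphi(x)(1+\omega^{-\beta}\cos\omega x).$$

The normalising constants $z_m$ tend to $1$, and

$$z_m\varphi_m^{ft}(t)=\varphi^{ft}(t)+\tfrac12\omega^{-\beta}\big(\varphi^{ft}(t-\omega)+\varphi^{ft}(t+\omega)\big).$$

As $1+t^2\le2(1+\omega^2)(1+(t\pm\omega)^2)$, the Sobolev integral in (1) is bounded by some $C_0(S,\beta)$ for large $m$. Since $\varphi^{ft}(0)=1$ and $\varphi^{ft}$ decays faster than every power, $|\varphi_m^{ft}|\ge\omega^{-\beta}/8$ on an interval of fixed length around $\omega$. Parseval's identity completes the proof. ■

**Proof of Theorem 1:** (a) Let $v\in L_2([-S,S])$ and $w=m/(4eS)$, with $n$ so large that $w,\omega_n\ge\nu$. Let $P$ be the Taylor polynomial of $v^{ft}$ at zero of degree $m-1$. Then

$$|v^{ft}(t)-P(t)|\le\|v\|_1(eS|t|/m)^m.$$

Chebyshev's bound on the growth of polynomials, followed by an expansion in Legendre polynomials, gives

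$$\max_{|t|\le w}|P(t)|\le\Big(\frac{2w}\nu\Big)^m\max_{|t|\le\nu}|P(t)|\le\Big(\frac{2w}\nu\Big)^m\frac m{\sqrt{2\nu}}\,\|P\|_{L_2([-\nu,\nu])}.$$

Consequently,

$$\max_{|t|\le w}|v^{ft}(t)|\le\Big(\frac{2w}\nu\Big)^m\frac m{\sqrt{2\nu}}\,\|v^{ft}\|_{L_2([-\nu,\nu])}+(m+1)2^{-m}\|v\|_1.$$

We square, integrate, and use $\|v\|_1^2\le(S/\pi)\|v^{ft}\|^2$. For large $m$ this yields

$$\int_{-w}^w|v^{ft}|^2\le m^{4m}\int_{-\nu}^\nu|v^{ft}|^2+\tfrac12\|v^{ft}\|^2,$$

and hence $\|v^{ft}\|^2\le2N_n(v^{ft})^2$.

So $v\mapsto N_n(v^{ft})$ is an equivalent Hilbert norm on $L_2([-S,S])$, and (10) defines an orthogonal projection. Therefore

$$2\pi\|\hat f_n-f\|^2\le2N_n(\hat f_n^{ft}-f^{ft})^2\le2N_n(\hat\Psi_n-f^{ft})^2.$$

For $|t|\le\omega_n$, the variance of $\hat\Psi_n(t)$ is at most $n^{-1}|g^{ft}(t)|^{-2}$. Its bias has modulus at most $\eta|f^{ft}(t)|$ and vanishes on $[-\nu,\nu]$. By (1) and (5),

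$$E\,N_n(\hat\Psi_n-f^{ft})^2\le K\big(m^{4m}n^{-1}+\eta^2w^{-2\beta}+\omega_n^{2\alpha+1}n^{-1}+\omega_n^{-2\beta}\big).$$

Since $m^{4m}\le n^{1/(2\beta+1)}$, part (a) follows.

(b) Take $k$ from Lemma 1, with $r=1$ and the function $Q$ in (6). Take $u,h,\varphi_m$ from Lemma 2, with $d=\min\{S,1\}/2$ and $m=\lceil2\ln n/\ln\ln n\rceil$. Put $v_1=u$ and $v_2=u+h$. Both are densities bounded by $2u$. By (6) and Lemma 1(ii), there is a constant $K_1$, independent of $m$, with $g*v_i\le K_1g$ and $g*|k|\le K_1g$.

With $a=\eta/(2(1+K_1)^2)$, define

$$q_i=(1-a)\delta_0+av_i,\qquad f_i=\varphi_m*q_i,\qquad g_i=g*(q_i+k-q_i*k).$$

Then $f_i\in\mathcal F$, and

$$g_i-g=a\;g*(v_i-\delta_0)*(\delta_0-k).$$

Hence $|g_i-g|\le a(1+K_1)^2g\le\eta g$ and $|g_i^{ft}-g^{ft}|\le2a|g^{ft}|\le\eta|g^{ft}|$. Also $g_i^{ft}=g^{ft}$ on $[-\nu,\nu]$. Thus $g_i$ is a density, and it belongs to $\mathcal G_{\nu,\eta}(g)$.

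The terms containing $q_1*q_2$ cancel in

$$f_2*g_1-f_1*g_2=\varphi_m*g*k*(q_2-q_1)=a\;\varphi_m*g*k*h.$$

By Lemma 1(iii), the $L_1$-norm of this function is at most $\pi B(eB/m)^m=n^{-2+o(1)}$. On the other hand, $\|f_2-f_1\|=a\|\varphi_m*h\|\ge c\,\eta m^{-\beta}$. Now (13) proves (b). ■

A general unimodal density may drop too abruptly for (6) to hold, so that another construction is needed. A known shift of the errors does not affect the risk or the finiteness of $J(g)$. For unimodal $g$ it also preserves (8), with $D^2$ in place of $D$. We therefore place a mode at zero, and consider the non-decreasing functions

$$\Omega_\pm(x)=\max\{0,-\ln g(\pm x)\},\qquad x>0.$$

Suppose that $J(g)<\infty$. Then $\Omega_\pm$ are finite. For large $\ell$ we put

$$x_\pm(\ell)=\sup\{x>0:\ \Omega_\pm(x)<\ell\},\qquad Q_\ell(s)=\max_\pm\Omega_\pm(x_\pm(\ell)+s),\quad s>0.$$

Clearly $Q_\ell\ge\ell$, and $x_\pm(\ell)\to\infty$ as $\ell\to\infty$. Because $\int g=1$ and $\Omega_\pm(x)\le x\int_x^\infty\Omega_\pm(s)s^{-2}ds$, we have

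$$x_\pm(\ell)\le e^\ell,\qquad\Omega_\pm(x)=o(x).\tag{14}$$

We call $\lambda>0$ *admissible for $\ell$* if

$$\int_{\sqrt\lambda}^\infty Q_\ell(s)s^{-2}ds\le\sqrt\lambda.\tag{15}$$

This implies $\lambda\ge\ell$, and every larger number is admissible as well.

**Lemma 3** *Let $g$ be unimodal with a mode at zero and $J(g)<\infty$. There are $c,\ell_0>0$ so that*

$$R_n(\mathcal G_\nu(g))\ge c\,(\ln\lambda/\lambda)^{2\beta}$$

*whenever $\ell\ge\ell_0$, $n\le e^\ell$, and $\lambda$ is admissible for $\ell$.*

**Proof of Lemma 3:** We first extract a uniform convolution factor from most of $g$, and then perturb that factor.

Take $k$ from Lemma 1 with $r=1$ and $Q(s)=\max_\pm\Omega_\pm(s+1)$. By (ii), there is $K_1$ with

$$|k(x-y)|\le K_1g(x)\qquad\text{for }|y|\le1,\ x\ne0.\tag{16}$$

Fix $d\in(0,\min\{S,1\}/2]$ so small that

$$k\ge0\text{ on }[-4d,4d],\qquad K_1\int_{-2d}^{2d}g\le1/4.\tag{17}$$

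These choices do not depend on $\ell$. Let $u,h,\varphi_m$ be as in Lemma 2, with $m=\lceil30\lambda/\ln\lambda\rceil$.

Put $\tau=e^{-\ell}$ and $\underline g=\min\{g,\tau\}$, so that $g-\underline g=\int_\tau^\infty\chi_{\{g>s\}}ds$. For $s\ge\tau$, the set $\{g>s\}\cup\{0\}$ is an interval contained in $H=[-x_-(\ell),x_+(\ell)]$. Starting from each endpoint of this interval, lay down as many adjacent intervals of length $2d$ as fit between that endpoint and zero. The uncovered part lies in $[-2d,2d]$.

Let $Z_s$ be the set of midpoints of these intervals, and let $M=2d\int_\tau^\infty\sum_{y\in Z_s}\delta_y\,ds$. Integration over $s$ gives

$$g=M*u+b+\underline g\quad\text{a.e.},\qquad0\le b\le g\,\chi_{[-2d,2d]}.\tag{18}$$

Here $M$ is a positive measure on $H$ of mass at most one.

Next we take a second kernel $k_*$ from Lemma 1, with $r=\sqrt\lambda$ and $Q(s)=2Q_\ell(s+1)$. By (15), we now have $I\le8\sqrt\lambda$. Hence $Q(r)\le rI\le8\lambda$, and the corresponding bandwidth satisfies $B_*\le K\sqrt\lambda$. For large $\ell$ we have $eB_*/m\le\lambda^{-1/3}$, so Lemma 1(iii) gives

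$$\|h*k_*\|_p\le\pi B_*e^{-10\lambda},\qquad p=1,\infty.$$

The analogous bound holds for the fixed kernel $k$. Since $\lambda\ge\ell$, for large $\ell$ we get

$$\|h*k\|_1\le\tau/2,\qquad\|h*k_*\|_1\le\tau/2.\tag{19}$$

Lemma 1(ii) gives the further bound $|h*k_*(x)|\le B_*\exp\big(8\lambda-2Q_\ell(|x|+1/2)\big)$. Taking the geometric mean of the two pointwise bounds, we obtain for large $\ell$

$$|h*k_*(x)|\le\sqrt\pi B_*e^{-\lambda}e^{-Q_\ell(|x|+1/2)}\le\tfrac14e^{-Q_\ell(|x|+1/2)}.$$

If $y\in H$ and $x\neq0$, then $Q_\ell(|x-y|+1/2)\ge\max\{\ell,-\ln g(x)\}$ by monotonicity. Therefore

$$|M*h*k_*|\le\underline g/4\quad\text{a.e.}\tag{20}$$

Now define

$$g_1=M*u+b*k+\underline g,\qquad g_2=g_1+\tfrac12(M*h-M*h*k_*).$$

By (18) and Lemma 1(i), both Fourier transforms equal $g^{ft}$ on $[-\nu,\nu]$. By $|h|\le u$ and (20),

$$g_i\ge\tfrac12(g-b)+b*k,\qquad i=1,2.$$

On $[-2d,2d]$ both terms are non-negative, by (17). Outside that interval, $b=0$ and $|b*k|\le g/4$, by (16) and (17). Hence $g_1,g_2\in\mathcal G_\nu(g)$.

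The densities $f_1=\varphi_m*u$ and $f_2=\varphi_m*(u+h/2)$ belong to $\mathcal F$, and

$$f_2*g_1-f_1*g_2=\tfrac12\,\varphi_m*\big(b*h*k+h*\underline g+u*M*h*k_*\big).$$

The function $\underline g$ has total variation at most $2\tau$. Since $\int h=0$,

$$\|h*\underline g\|_1\le\int|h(y)|\,\|\underline g(\cdot-y)-\underline g\|_1dy\le2\tau d\le\tau.$$

With (19), we conclude that $\|f_2*g_1-f_1*g_2\|_1\le\tau\le1/n$. Finally $\|f_2-f_1\|\ge cm^{-\beta}$, and (13) proves the lemma. ■

For the positive results we use the following fact. If $W$ is entire of exponential type less than $\nu$ and bounded on $\mathbb R$, then

$$\int W\tilde g=\int Wg\qquad\text{for all }\tilde g\in\mathcal G_\nu(g).\tag{21}$$

Indeed, the Paley–Wiener theorem gives $W=W*\kappa$ for an even Schwartz function $\kappa$ with $\kappa^{ft}$ supported on $[-\nu,\nu]$, and $\kappa*(\tilde g-g)=0$.

Our main test functions are polynomials in rescaled copies of

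$$V(x)=2\int_{-\infty}^x\frac{1-\cos s}{\pi s^2}ds.$$

This function is entire of type one. It increases strictly from $0$ to $2$ on $\mathbb R$, with $V(0)=1$ and $V'(0)>0$.

**Proof of Theorem 2:** (a) We use Beurling's theorem (Koosis (1988), Section VII.B): a finite complex measure $\Delta$ on $\mathbb R$ is zero if its Fourier transform vanishes on a set of positive Lebesgue measure and

$$\int_1^\infty x^{-2}\ln|\Delta|([x,\infty))\,dx=-\infty.$$

After a reflection we may assume that $\int_1^\infty\Omega_+(x)x^{-2}dx=\infty$, where $\Omega_+$ may take the value $\infty$. Put $N=N(x)=\lfloor\min\{x,\Omega_+(x)\}\rfloor$. Then also $\int_1^\infty N(x)x^{-2}dx=\infty$. This is clear if $\Omega_+(x)\le x$ for all large $x$. Otherwise there are arbitrarily large $x$ with $\Omega_+(x)>x$, and for each of them the integral over $[x,2x]$ is at least $1/4$.

Let $\tilde g\in\mathcal G_\nu(g)$, $w(y)=\operatorname{sinc}^2(\nu y/8)$ and $\Delta(dy)=(\tilde g-g)(y)w(y)dy$. By (21), the Fourier transform of $\Delta$ vanishes on $[-\nu/2,\nu/2]$. For large $x$, consider

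$$W(y)=V\big(\nu(y-2x)/(2N)\big)^N.$$

It has type at most $\nu/2$ and satisfies $0\le W\le2^N$. Moreover, $W\ge1$ on $[2x,\infty)$ and $W\le V(-\nu/2)^N$ on $(-\infty,x]$. Since $g\le e^{-N}$ on $[x,\infty)$, an application of (21) to $Ww$ gives

$$|\Delta|([2x,\infty))\le\int Ww(\tilde g+g)=2\int Wwg\le2V(-\nu/2)^N+2(2/e)^N\|w\|_1\le Ke^{-cN(x)}.$$

By Beurling's theorem, $\Delta=0$. Hence $\tilde g=g$ a.e.

(b) The upper bounds in (b) and (c) are (4). For the lower bounds, put

$$T(\ell)=\max_\pm\Omega_\pm(2x_\pm(\ell))\ \ge\ell.$$

We have $Q_\ell(s)\le T(\ell)+\sum_\pm\Omega_\pm(2s)\chi_{(x_\pm(\ell),\infty)}(s)$. As $J(g)<\infty$, this implies $\int_r^\infty Q_\ell(s)s^{-2}ds\le T(\ell)/r+1$ for all $r>0$, once $\ell$ is large. It follows that

$$2T(\ell)\text{ is admissible for }\ell,\text{ for all large }\ell.\tag{22}$$

This step does not use (8). Under (8), we have $\Omega_\pm(2x_\pm(\ell))\le D^2\Omega_\pm(x_\pm(\ell)/2)\le D^2\ell$. Now Lemma 3, with $\ell=\ln n$ and $\lambda=2D^2\ln n$, proves (b).

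(c) Write $\Omega=\Omega_+=\Omega_-$ and

$$\Phi(x)=\int_1^\infty\big(\Omega(x+s)-\Omega(x)\big)s^{-2}ds.$$

The integral of $\Omega(x+s)-\Omega(x)$ over $x\in[y,2y]$ is at most $s\,\Omega(3y)$ if $s\le y$, and at most $y\,\Omega(3s)$ if $s>y$. Hence

$$\frac1y\int_y^{2y}\Phi(x)dx\le\frac{\Omega(3y)\ln y}y+\int_y^\infty\frac{\Omega(3s)}{s^2}ds.$$

The last term tends to zero. The first term on the right has lower limit zero, since otherwise $\Omega(x)\ge cx/\ln x$ for large $x$, contradicting $J(g)<\infty$. So there are arbitrarily large $x$ with $\Phi(x)\le1$.

For such an $x$, put $\ell=\Omega(x)$. Then $x_\pm(\ell)\le x$, so that $\int_r^\infty Q_\ell(s)s^{-2}ds\le\ell/r+1$ for $r\ge1$. Thus $2\ell$ is admissible for $\ell$. Lemma 3 with $n=\lfloor e^\ell\rfloor$ proves (c).

(d) Choose $\theta'\in(\theta,1/2)$ and put $\vartheta=1-\theta'>1/2$. Write $\ell_y=A^{-1}(y)$, so that $\ell_{y+1}=e^{\ell_y}$. We claim that

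$$T(\ell_y)\le\ell_{y+\vartheta}\qquad\text{for arbitrarily large }y.\tag{23}$$

Suppose not. Then for every large $y$ we can choose a sign $\sigma=\sigma(y)$ with $\Omega_\sigma(2x_\sigma(\ell_y))>\ell_{y+\vartheta}$. For this sign, (14) gives

$$x_\sigma(\ell_{y+\vartheta})\le2x_\sigma(\ell_y)\le2e^{\ell_y}.$$

Assume that $1-\vartheta\le y'-y\le\vartheta$ and $\sigma(y')=\sigma(y)=\sigma$. Then $x_\sigma(\ell_{y'})\le2e^{\ell_y}$, and therefore

$$e^{\ell_y}=\ell_{y+1}\le\ell_{y'+\vartheta}<\Omega_\sigma(2x_\sigma(\ell_{y'}))\le\Omega_\sigma(4e^{\ell_y}).$$

For large $y$ this contradicts (14). So two large points whose distance lies in $[1-\vartheta,\vartheta]$ carry opposite signs.

For $0\le z\le2\vartheta-1$, both $\sigma(y)$ and $\sigma(y+z)$ are then opposite to $\sigma(y+\vartheta)$, and hence they are equal. Since $2\vartheta-1>0$, the sign is eventually constant. This contradicts $\sigma(y)\ne\sigma(y+\vartheta)$, and (23) is proved.

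Take $y$ as in (23) and $n=\lfloor\ell_{y+1}\rfloor$. By (22), the number $2\ell_{y+\vartheta}$ is admissible for $\ell_y$. Also $\ell_{y+\vartheta}=\ln_{\theta'}\ell_{y+1}\le\ln_{\theta'}(n^2)$. So Lemma 3 gives $R_n\ge c(\ln_{\theta'}(n^2))^{-2\beta}$ for infinitely many $n$. Now (12) proves (d). ■

The next lemma shows how a deep jump can be exploited. As in Belomestny & Goldenshluger (2021), we invert a Laplace transform along a vertical line.

**Lemma 4** *Let $\gamma=\min\{1,\beta/4\}$. There are $K,L_*$, depending only on $\nu,S,C,\beta$, with the following property. Suppose that $L\ge L_*$, that $g$ equals a constant $a\ge L^{-4}$ on an interval $(x_0-L,x_0)$, and that $\int_{x_0}^\infty g\le e^{-L}$. Then*

$$R_n(\mathcal G_\nu(g))\le KL^{-\gamma}\qquad\text{for all }n\ge L^{10}.$$

*The same bound holds if $g(-\,\cdot)$ satisfies the assumptions.*

**Proof of Lemma 4:** We may take $x_0=0$. Let $\tilde g\in\mathcal G_\nu(g)$, let $N=\lfloor L/3\rfloor$, and let $T_N$ be the $N$th Chebyshev polynomial. The function

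$$W(x)=T_N\big(V(\nu x/(4N))\big)^2$$

has type at most $\nu/2$. It is bounded by $1$ on $(-\infty,0]$, and by $T_N(2)^2\le16^N\le e^L$ on $\mathbb R$. Hence (21) gives $\int W\tilde g\le2$.

For $x\ge1$ we have $V(\nu x/(4N))\ge1+c/N$. Since $T_N(1+y)\ge\frac12(1+\sqrt{2y})^N$ for $y\ge0$, we obtain

$$\int_1^\infty\tilde g\le Ke^{-c\sqrt L}.\tag{24}$$

Consider the function

$$F(z)=\frac12\int_{-\infty}^1e^{z(x-1)}(\tilde g-g)(x)dx,\qquad\operatorname{Re}z\ge0.$$

It is continuous, bounded by one, and analytic in the open half-plane. By (24) and $\tilde g^{ft}=g^{ft}$ on $[-\nu,\nu]$, we have $|F(is)|\le Ke^{-c\sqrt L}$ for $|s|\le\nu$. Poisson's inequality for bounded analytic functions gives, for large $L$,

$$\ln|F(1+it)|\le\frac1\pi\int_{-\nu}^\nu\frac{\ln|F(is)|}{1+(s-t)^2}ds\le-\frac{c\sqrt L}{1+t^2}.$$

Let $z=1+it$ with $|t|\le L^{1/8}$. Our assumptions give $\int_{-\infty}^1e^{zx}g(x)dx=a/z+O(e^{-L})$. Consequently,

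$$\int_{-\infty}^1e^{zx}\tilde g(x)dx=a/z+O\big(e^{-cL^{1/4}}\big).\tag{25}$$

Put $f_*(x)=e^xf(x)$ and

$$\hat\Psi(t)=\frac z{an}\sum_{j=1}^ne^{zY_j}\chi_{(-\infty,S+1]}(Y_j).$$

The event $\varepsilon_j\le1$ implies $Y_j\le S+1$. By independence, (24) and (25),

$$E\hat\Psi(t)=f_*^{ft}(t)+O\big(L^5e^{-cL^{1/4}}\big),\qquad\operatorname{var}\hat\Psi(t)=O(L^{8+1/4}/n).$$

The function $f_*$ is the product of $f$ and a fixed smooth function with compact support. So its Sobolev norm is bounded uniformly on $\mathcal F$, and $\int_{|t|>L^{1/8}}|f_*^{ft}|^2=O(L^{-\beta/4})$. By Parseval's identity, the estimator

$$\hat f(x)=\chi_{[-S,S]}(x)\,e^{-x}\operatorname{Re}\frac1{2\pi}\int_{|t|\le L^{1/8}}e^{-itx}\hat\Psi(t)dt$$

has MISE $O(L^{-\beta/4}+L^{-1})$ for $n\ge L^{10}$, uniformly in $f$ and $\tilde g$. The last assertion follows by reflecting the data. ■

**Proof of Theorem 3:** (a) Let $L_j=A^{-1}(j/2)$, so that $L_{j+2}=e^{L_j}$ and $L_j=\ln_{1/2}L_{j+1}$. Choose $j_0\ge2$ with $\sum_{j\ge j_0}L_j^{-2}<1/2$. Let $I_j$ be the closed interval between $0$ and $(-1)^jL_j^2$, and put

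$$g_a=\kappa\,\chi_{[-1,1]}+\sum_{j\ge j_0}L_j^{-4}\chi_{I_j},$$

where $\kappa>0$ makes the integral equal to one. This density is unimodal. On the set $L_j^2<(-1)^jx\le L_{j+2}^2$ we have $g_a\ge e^{-4L_j}$, so this set contributes at most $4/L_j$ to (7). Hence $J(g_a)<\infty$.

For large $j$, the density is constant and at least $L_j^{-4}$ on the interval $L_{j-2}^2<(-1)^jx<L_j^2$, whose length exceeds $L_j$. The mass beyond this interval is at most $\sum_{i\ge1}L_{j+2i}^{-2}\le e^{-L_j}$. Thus Lemma 4 applies with $L=L_j$. For $L_j^{10}\le n<L_{j+1}^{10}$ it gives

$$R_n(\mathcal G_\nu(g_a))\le KL_j^{-\gamma}\le K\big(\ln_{1/2}(n^{1/10})\big)^{-\gamma}.$$

By (12), with $x=n^{1/10}$ and $p=\max\{10,1/\gamma\}$, this is $o(1/\ln_\theta n)$ for every $\theta>1/2$.

(b) Define $g_b$ in the same way, using only even $j$ and the intervals $I_j=[-L_j^2,L_j^2]$. The same estimates give $J(g_b)<\infty$, and $R_n(\mathcal G_\nu(g_b))\le Kn^{-\gamma/10}$ for $n=\lceil L_j^{10}\rceil$ with $j$ large and even.

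(c) With a suitable $\kappa>0$, let

$$g_c(x)=\kappa e^{-\sqrt{|x|}}+\sum_{j\ge2}j^{-2}2^j\chi_{[2^j,\,2^j+2^{-j}]}(x).$$

Clearly $J(g_c)<\infty$. Put $w(x)=\operatorname{sinc}^4(ax)$, with $a>0$ so small that $4a<\nu$ and $w\ge1/2$ on $[-2S-1,2S+1]$. Let $Z=\varepsilon_1-2^j$.

Apart from the $j$th summand, $g_c$ has mass $O(4^{-j})$ within distance $2^{j-2}$ of $2^j$. For $|x|\ge2^{j-2}$ we have $(1+x^2)w(x)=O(4^{-j})$. Hence, under $g_c$,

$$Ew(Z)=j^{-2}+O(4^{-j}),\qquad EZ^2w(Z)=O(4^{-j}).$$

By (21), these expectations are the same under every $\tilde g\in\mathcal G_\nu(g_c)$.

If $\zeta$ is continuously differentiable and supported on $[-2S-1,2S+1]$, then $|\zeta(x)-\zeta(0)w(x)|\le K\|\zeta'\|_\infty|x|w(x)$ for all $x$. The Cauchy–Schwarz inequality gives

$$E\zeta(Z)=j^{-2}\zeta(0)+O\big(2^{-j}\|\zeta'\|_\infty\big).\tag{26}$$

Take a smooth kernel $U$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $b=n^{-1/(2\beta+1)}$, $U_b=b^{-1}U(\cdot/b)$, $j=\lceil3\ln n/\ln2\rceil$ and

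$$\hat f(x)=\chi_{[-S,S]}(x)\,\frac{j^2}n\sum_{i=1}^nU_b(x+2^j-Y_i).$$

Conditioning on $X_i$ and applying (26), we get $E\hat f(x)=U_b*f(x)+O(j^2/n)$ on $[-S,S]$. By (1), $\|U_b*f-f\|^2=O(b^{2\beta})$. The integrated variance is at most $j^4\|U\|^2/(nb)$. This gives the rate in (c).

It remains to see that the three classes are infinite. For each of the three densities $g$, Lemma 1 provides a kernel with $|k|\le Kg$. For $g_a$ and $g_b$ this is (16), and for $g_c$ we take $Q(s)=\sqrt s$. Then $g(x)+s\,k(x)\cos((B+\nu+1)x)$ belongs to $\mathcal G_\nu(g)$ for all $|s|\le1/K$. ■
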